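\documentclass[pre,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Lower bounds on the fluctuations of an outlier in Dyson Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We start Dyson Brownian motion with one eigenvalue at $\lambda_0>0$ and the other $N-1$ at the origin, and we ask how small the fluctuations of the leader can be. For every $\beta>0$, every $N$ and every time, any two of its quantiles are at least as far apart as they are for $\lambda_0=0$. The Brownian bridge variance obtained at large $N$ by Mateus, Téllez and van Wijland is a lower bound for all sizes and times if and only if $\beta\geq2$. For $\beta\geq 2$ the larger of the two bounds gives the variance up to a constant factor, throughout the Baik-Ben Arous-Péché transition. At $\beta=2$ the quantile comparison extends to every eigenvalue and every initial matrix: adding a fixed Hermitian matrix to the Gaussian Unitary Ensemble never makes an eigenvalue more concentrated.
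\end{abstract}

\maketitle

\section{Introduction}

A strong enough rank-one perturbation of a Gaussian random matrix pulls one eigenvalue out of the bulk~\cite{EJ}. At large matrix size $N$, the fluctuations of the top eigenvalue cross over from Tracy-Widom to Gaussian. This is the Baik-Ben Arous-Péché (BBP) transition~\cite{BBP,Peche}, whose critical laws are known for every Dyson index $\beta$~\cite{BV}. Mateus, Téllez and van Wijland~\cite{MTW} follow it in time, starting Dyson Brownian motion from $(\lambda_0,0,\ldots,0)$. They find that, until the bulk reaches it at $t^*=\lambda_0^2$, the outlier $\lambda_1(t)$ has the variance of a Brownian bridge,
\begin{equation}\label{eq:bridge}
\sigma_{\rm br}^2(t)=\frac{2t}{\beta N}\left(1-\frac{t}{t^*}\right).
\end{equation}
They derive this large-$N$ formula from an exact solution at $\beta=2$, and from a linearized Langevin equation at other $\beta$. It predicts that the outlier refocuses completely at $t^*$. Their simulations do not show this, which they attribute to masking by the fluctuations of the edge of the bulk.

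We determine how far the refocusing can go, by inequalities that hold at each finite $N$. First, the masking is an exact property for every $\beta>0$. The distance between any two quantiles of $\lambda_1(t)$ is nondecreasing in $\lambda_0\geq 0$, so the outlier is never more concentrated than the edge of a bulk with no outlier (Theorem~\ref{th:edge}). Second, Eq.~\eqref{eq:bridge} is a lower bound for all $N$ and $t$ exactly when $\beta\geq2$, and in that range the two bounds together give the order of the variance at all times (Theorem~\ref{th:bridge}). Third, at $\beta=2$ no other initial condition does better: for every eigenvalue, the fully lumped start is the least dispersed one (Theorem~\ref{th:gue}).

The closest earlier finite-$N$ results that we know of are the following. Ledoux and Rider~\cite{LR} bound the tails and the variance of the unperturbed edge up to constants. The stochastic dominations of Ref.~\cite{Bas}, which cover spiked ensembles, compare the locations of distributions rather than their widths. The lumped start is known to minimize the \emph{gaps} of Dyson Brownian motion~\cite{MV,AH}. Uniformly in the initial matrix, the Wegner estimate of Aizenman \emph{et al.}~\cite{APSSS} bounds the total density of eigenvalues by $CN/\sqrt t$ at $\beta=1,2$. For a single eigenvalue at $\beta=2$, Theorem~\ref{th:gue} identifies the best possible bound, which for the top one is of order $N^{2/3}/\sqrt t$.

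Section~\ref{sec:dbm} sets up the model and the classical tools. Sections~\ref{sec:edge} and~\ref{sec:bridge} compare the outlier with the edge and with the bridge. Section~\ref{sec:gue} treats arbitrary initial conditions at $\beta=2$.

\section{Dyson Brownian motion}\label{sec:dbm}

\subsection{The model at a fixed time}

Let $\lambda_1(t)\geq\cdots\geq\lambda_N(t)$ solve
\begin{equation}\label{eq:dbm}
\dd\lambda_j=\frac1N\sum_{l\neq j}\frac{\dd t}{\lambda_j-\lambda_l}+\sqrt{\frac{2}{\beta N}}\,\dd B_j,\qquad \lambda(0)=(\lambda_0,0,\ldots,0),
\end{equation}
where $\lambda_0\geq0$ and the $B_j$ are independent standard Brownian motions. The ordered solution exists and is unique for all $\beta>0$~\cite{CL}. We set
\begin{equation}
k=\frac\beta2,\qquad \alpha=k(N-1),\qquad \theta=\lambda_0\sqrt{\frac{kN}{t}},\qquad \tau=\frac{t}{t^*}=\frac{kN}{\theta^2},\qquad x_j=\sqrt{\frac{kN}{t}}\,\lambda_j(t),
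\end{equation}
and we write $X=x_1$, so that $\Var\lambda_1(t)=\frac{2t}{\beta N}\Var X$.

Let $H_N(\theta)$ be the symmetric tridiagonal matrix with diagonal $(\theta+g_1,g_2,\ldots,g_N)$ and positive off-diagonal $(b_1,\ldots,b_{N-1})$. The entries are independent, the $g_j$ have the standard normal density $\varphi$, and $b_j^2$ has the Gamma law of shape $k(N-j)$ and scale one. Denote its ordered eigenvalues by $x_j$ and the squared first components of its unit eigenvectors by $w_j$. Their joint density, with $w$ in the simplex $\sum_j w_j=1$, is
\begin{equation}\label{eq:joint}
C\,|\Delta(x)|^{2k}\,\ee^{-|x|^2/2}\prod_j w_j^{k-1}\times\ee^{\theta\, w\cdot x-\theta^2/2},
\end{equation}
where $\Delta$ is the Vandermonde determinant and $C$ does not depend on $\theta$. At $\theta=0$ this is the theorem of Dumitriu and Edelman~\cite{DE}. The last factor comes from shifting the corner entry, which equals $w\cdot x$. The two meanings of $x_j$ agree in law. This is known~\cite{Ros,For}, and Appendix~\ref{app} gives a short proof. By first-order perturbation theory, $\partial_\theta X=w_1$.

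Let $\sigma^2_{\rm edge}(t)$ be the variance of $\lambda_1(t)$ when $\lambda_0=0$. In that case $N^{1/6}(X-2\sqrt{kN})$ has a nondegenerate limit law~\cite{RRV}. Fatou's lemma, applied to the squared difference of two independent copies, gives
\begin{equation}\label{eq:edgeorder}
\sigma^2_{\rm edge}(t)\geq c_\beta\, t\,N^{-4/3},\qquad c_\beta>0 .
\end{equation}

\subsection{Comparing widths}

Let $q_Y$ be the quantile function of a real random variable $Y$. We write $Y\preceq Y'$ if $q_{Y'}-q_Y$ is nondecreasing. This is the dispersive order~\cite{SS}. For variables with continuous positive densities, it says that the increasing map $q_Y\circ q_{Y'}^{-1}$, which transports the law of $Y'$ to that of $Y$, is $1$-Lipschitz. Hence, for every interval $I$,
\begin{equation}\label{eq:conseq}
Y\preceq Y'\quad\Longrightarrow\quad \Var Y'\geq\Var Y,\qquad \Prob(Y'\in I)\leq\sup_{a\in\mathbb R}\Prob(Y\in a+I).
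\end{equation}
If $F(\theta,x)$ is a $C^1$ family of distribution functions with $\partial_xF>0$, a quantile located at $x$ moves with velocity $-\partial_\theta F/\partial_xF$. The family therefore increases for $\preceq$ as soon as
\begin{equation}\label{eq:crit}
x\mapsto-\frac{\partial_\theta F(\theta,x)}{\partial_xF(\theta,x)}\quad\text{is nondecreasing.}
\end{equation}

We often use that two nondecreasing functions of one real random variable have nonnegative covariance. We also need two classical theorems.

\emph{FKG inequality}~\cite{FKG,KR}. Let $P$ be a smooth positive probability density on an open convex subset of $\mathbb R^n$ that is closed under coordinatewise maxima and minima. If $\partial_i\partial_j\ln P\geq0$ for $i\neq j$, then any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance.

\emph{Efron's theorem}~\cite{Efron}. If $Y_1,\ldots,Y_n$ are independent with log-concave densities, then $\E[Y_j\,|\sum_lY_l=s]$ is nondecreasing in $s$.

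\section{Comparison with the edge for all $\beta$}\label{sec:edge}

\begin{theorem}\label{th:edge}
For all $\beta>0$, $N\geq1$ and $t>0$, the law of $\lambda_1(t)$ is nondecreasing in $\lambda_0\in[0,\infty)$ for the order $\preceq$. In particular $\Var\lambda_1(t)\geq\sigma_{\rm edge}^2(t)$, with equality at $\lambda_0=0$.
\end{theorem}

The proof is an induction on the size of the matrix. It uses the recursion for Schur complements, which is the discrete form of the Riccati diffusion of Refs.~\cite{RRV,BV}. Let $F_n(\theta,x)$ be the probability that $x-H_n(\theta)$ is positive definite, and put
\begin{equation}
f_n=-\partial_\theta F_n,\qquad p_n=\partial_xF_n,\qquad Q_n=p_n/f_n .
\end{equation}
By Eq.~\eqref{eq:crit} and continuity at $\theta=0$, it suffices to show that $Q_N$ is positive and nonincreasing in $x$ for $\theta>0$.

Define $Z_1=x-g$. Then set $Z_{n+1}=x-g-r/Z_n$ if $Z_n>0$, and $Z_{n+1}=-\infty$ otherwise. At each step $g$ is a fresh standard normal variable and $r$ is a fresh Gamma variable of shape $kn$. The lower right block of $H_{n+1}(\theta)$ is a copy of $H_n(0)$, so the Schur complement criterion gives $F_n(\theta,x)=\Prob(Z_n>\theta)$. Thus $f_n(\cdot,x)$ is the density of the finite part of $Z_n$. We have $f_1=\varphi(x-\theta)$ and
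\begin{align}
F_{n+1}(\theta,x)&=\int_0^\infty\varphi(x-\theta-s)\,\E F_n(r/s,x)\,\dd s,\label{eq:Frec}\\
f_{n+1}(\theta,x)&=\frac1{\Gamma(kn)}\int_0^\infty\!\!\int_0^\infty\varphi(x-\theta-s)\,s^{kn-1}z^{kn}\ee^{-sz}f_n(z,x)\,\dd s\,\dd z.\label{eq:frec}
\end{align}
In terms of $U_n(\theta,x)=\theta^{kn}f_n(\theta,x)/\varphi(x-\theta)$, the second identity reads
\begin{equation}\label{eq:Urec}
U_{n+1}(\theta,x)=\frac{\theta^{k(n+1)}\varphi(x)}{\Gamma(kn)}\int_0^\infty\!\!\int_0^\infty s^{kn-1}\ee^{-\theta s}\,U_n(z,x)\,\ee^{x(s+z)-(s+z)^2/2}\,\dd s\,\dd z .
\end{equation}
The useful feature is that the Gaussian factor depends on $s+z$ alone. By induction, $\theta^{-kn}U_n$ is positive and smooth. It and its derivatives are bounded on $\theta\geq0$, locally uniformly in $x$. This justifies differentiating Eq.~\eqref{eq:Urec} and integrating by parts in it.

\begin{lemma}\label{lem:ind}
For $n\geq1$, $\theta>0$ and $x\in\mathbb R$:
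(i) $\partial_\theta\ln U_n=kQ_n/\theta$ and $1\leq Q_n\leq n$;
(ii) $Q_n$ is nonincreasing in $\theta$;
(iii) $Q_n$ is nonincreasing in $x$.
\end{lemma}

\begin{proof}
For $n=1$ we have $U_1=\theta^k$ and $Q_1=1$. Assume the lemma for $n$. Let $\langle\cdot\rangle$ and $\Cov$ refer to the probability density in $(s,z)$ proportional to the integrand of Eq.~\eqref{eq:Urec}, or equivalently of Eq.~\eqref{eq:frec}. Given $s$, the density of $z$ is proportional to $\ee^{-sz}$ times a function of $(z,x)$. This conditional law does not depend on $\theta$, and it is stochastically decreasing in $s$.

(i) Apply $\partial_x+\partial_\theta$ to Eq.~\eqref{eq:Frec}. We may do so under the integral because $p_n\leq nf_n\leq n$. Given $s$, the variable $r/s$ has density $s^{kn}z^{kn-1}\ee^{-sz}/\Gamma(kn)$. Comparing with Eq.~\eqref{eq:frec}, we obtain
\begin{equation}\label{eq:Q1}
Q_{n+1}(\theta,x)=1+\left\langle s\,\frac{Q_n(z,x)}{z}\right\rangle .
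\end{equation}
Now use (i) for $n$, and integrate by parts first in $z$ and then in $s$:
\begin{equation}
k\langle sQ_n/z\rangle=\langle s\,\partial_z\ln U_n\rangle=\langle s(s+z-x)\rangle=kn-\theta\langle s\rangle .
\end{equation}
The boundary terms vanish because of the factors $z^{kn}$ and $s^{kn}$. This gives a second expression,
\begin{equation}\label{eq:Q2}
Q_{n+1}(\theta,x)=n+1-\theta\langle s\rangle/k .
\end{equation}
Equation~\eqref{eq:Urec} gives $\partial_\theta\ln U_{n+1}=k(n+1)/\theta-\langle s\rangle$, so (i) follows from Eqs.~\eqref{eq:Q1} and~\eqref{eq:Q2}.

(ii) The function $Q_n(z,x)/z$ is positive and decreasing in $z$. The conditional mean of $sQ_n/z$ given $s$ is therefore nondecreasing in $s$, and it does not depend on $\theta$. The law of $s$ depends on $\theta$ only through the tilt $\ee^{-\theta s}$. So Eq.~\eqref{eq:Q1} is nonincreasing in $\theta$.

(iii) By Eq.~\eqref{eq:Q2} we must show that
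\begin{equation}\label{eq:twocov}
\partial_x\langle s\rangle=\Cov(s,s+z)+\Cov\big(s,\partial_x\ln U_n(z,x)\big)
\end{equation}
is nonnegative. By (i) and (ii) for $n$, the function $U_n$ is log-concave in $z$. Given $s+z=T$, the density of $s$ on $(0,T)$ is proportional to $s^{kn-1}\ee^{-\theta s}U_n(T-s,x)$. For $T'>T$, log-concavity makes $U_n(T'-s,x)/U_n(T-s,x)$ nondecreasing in $s$. Hence $s$ is stochastically increasing in $T$, and the first covariance is nonnegative.

By (i) and (iii) for $n$, we have $\partial_z\partial_x\ln U_n=k\,\partial_xQ_n/z\leq0$. The conditional mean of $\partial_x\ln U_n$ given $s$ is thus nondecreasing in $s$, and the second covariance is nonnegative as well.
\end{proof}

This proves Theorem~\ref{th:edge}. With Eq.~\eqref{eq:edgeorder}, it shows that for every $\beta$ the ratio $\Var\lambda_1/\sigma^2_{\rm br}$ diverges when $N^{1/3}(1-\tau)\to0^+$.

The order $\preceq$ also survives a common rescaling and weak limits. Bloemendal and Virág~\cite{BV} prove that when $N^{1/3}(1-\lambda_0/\sqrt t)\to v\in(-\infty,\infty]$, the variable $N^{2/3}(\lambda_1/\sqrt t-2)$ has a limit law $F_{\beta,v}$, and that $F_{\beta,\infty}$ is the Tracy-Widom law. For each $\beta$, the critical BBP laws are therefore totally ordered by dispersion, and Tracy-Widom is the narrowest.

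\section{Comparison with the Brownian bridge}\label{sec:bridge}

\begin{theorem}\label{th:bridge}
(a) Let $\beta\geq2$. For all $N\geq2$, $\lambda_0>0$ and $t>0$,
\begin{equation}\label{eq:lower}
\Var\lambda_1(t)\geq\frac{2t}{\beta N}\left(1-\tau+\frac\tau N\right)>\sigma^2_{\rm br}(t).
\end{equation}
Moreover, with a constant $C_\beta$ depending only on $\beta$,
\begin{equation}\label{eq:twosided}
\max(\sigma^2_{\rm br},\sigma^2_{\rm edge})\leq\Var\lambda_1(t)\leq C_\beta\max(\sigma^2_{\rm br},\sigma^2_{\rm edge}).
\end{equation}
(b) Let $\beta>0$ and $\tau\in(0,1)$ be fixed. As $N\to\infty$,
\begin{equation}\label{eq:expansion}
\Var\lambda_1(t)=\frac{2t}{\beta N}\left[1-\tau+\frac{\tau}{N}\left(1+\Big(1-\frac2\beta\Big)\frac{\tau(4-\tau)}{(1-\tau)^2}\right)+o\Big(\frac1N\Big)\right].
\end{equation}
Consequently, $\Var\lambda_1(t)\geq\sigma_{\rm br}^2(t)$ holds for all $N\geq 2$ and $t>0$ if and only if $\beta\geq2$.
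\end{theorem}

The last statement follows from (a) and (b), since for $\beta<2$ the coefficient of $1/N$ in Eq.~\eqref{eq:expansion} is negative when $\tau$ is close to one. At $\beta=1$ it is negative for $\tau>(3-\sqrt7)/2\approx0.18$. At $\beta=2$ the expansion shows that even the term $\tau/N$ in Eq.~\eqref{eq:lower} is optimal. It also shows that the collapse of the curves $\beta\Var\lambda_1(t)$ observed in Ref.~\cite{MTW} stops at leading order.

\subsection{The lower bound for $\beta\geq2$}

In this subsection and the next, $k\geq1$. Put $y_j=x_1-x_j$, so that $0=y_1<y_2<\cdots<y_N$, and put $\eta_j=\theta w_j$. By Eq.~\eqref{eq:joint}, the density of $X$ is
\begin{align}
p(\theta,x)&=C\,\ee^{\theta x-\theta^2/2-Nx^2/2}\int|\Delta(y)|^{2k}\,\ee^{x\sum_jy_j-|y|^2/2}\,K(\theta,y)\,\dd y_2\cdots\dd y_N,\label{eq:p}\\
K(\theta,y)&=\theta^{-\alpha}\int_{\eta_j>0,\ \mu<\theta}\Big(1-\frac\mu\theta\Big)^{k-1}\prod_{j\geq2}\eta_j^{k-1}\ee^{-y_j\eta_j}\,\dd\eta_j,\qquad \mu=\sum_{j\geq2}\eta_j .\label{eq:K}
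\end{align}
These two formulas hold for all $k>0$. Given the spectrum, $\eta$ has density proportional to $\prod_{j\geq 1}\eta_j^{k-1}\ee^{-y_j\eta_j}$ on $\sum_j\eta_j=\theta$. We mark this conditional law by a subscript $y$. For $i,j\geq2$,
\begin{equation}\label{eq:Kder}
\partial_{y_j}\ln K=-\E_y\eta_j,\qquad \partial_{y_i}\partial_{y_j}\ln K=\Cov_y(\eta_i,\eta_j).
\end{equation}

\begin{lemma}\label{lem:eta}
Let $k\geq1$, $i<j$ and $d=y_j-y_i$. Then $\E_y\eta_j$ is nondecreasing in $\theta$ and at most $k/d$. If $N\geq3$, then also $\Cov_y(\eta_i,\eta_j)\geq-k/d^2$.
\end{lemma}

\begin{proof}
The $\eta_l$ are independent Gamma variables of shape $k$ and rates $1+y_l$, conditioned on their sum. These laws are log-concave, so Efron's theorem gives the monotonicity in $\theta$. Applied after conditioning on $\eta_j$, it also gives $\Cov_y(\eta_l,\eta_j)\leq0$ for all $l\neq j$. These covariances add up to $-\Var_y\eta_j$, so $\Cov_y(\eta_i,\eta_j)\geq-\Var_y\eta_j$.

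The density of $\eta_j$ is proportional to $\eta^{k-1}\ee^{-d\eta}W(\theta-\eta)$, where $W$ is the convolution over $l\neq j$ of the functions $s^{k-1}\ee^{-(y_l-y_i)s}\mathbf 1_{s>0}$. The function $W$ is log-concave. It is nondecreasing because the factor $l=i$ is. Thus $\eta_j$ is stochastically smaller than a Gamma variable of shape $k$ and rate $d$, and $\E_y\eta_j\leq k/d$.

If $N\geq3$, then $W(0^+)=0$. Put $\psi(\eta)=(W'/W)(\theta-\eta)$, which is nonnegative and nondecreasing. Integration by parts gives $\E_y[\eta_j(d+\psi)]=k$ and $\E_y[\eta_j^2(d+\psi)]=(k+1)\E_y\eta_j$. Therefore
\[
d\Var_y\eta_j\leq\Cov_y\big(\eta_j,\eta_j(d+\psi)\big)=\E_y\eta_j\leq k/d.\qedhere
\]
\end{proof}

Let $\omega=\E w_1=\partial_\theta\E X$ be the mean overlap of the top eigenvector with the spike. We prove Eq.~\eqref{eq:lower} in the stronger form
\begin{equation}\label{eq:chain}
\Var X\geq\omega\geq1-\alpha/\theta^2=1-\tau+\tau/N .
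\end{equation}

The integrand of Eq.~\eqref{eq:p} is, up to normalization, the density of $(y_2,\ldots,y_N)$ given $X=x$. By Eq.~\eqref{eq:Kder} and Lemma~\ref{lem:eta}, the mixed derivatives of its logarithm are at least $(2k-k)/(y_i-y_j)^2>0$, and $\partial_\theta\ln K$ is nonincreasing in each $y_j$. The FKG inequality yields
\begin{equation}
\partial_x\partial_\theta\ln p=1+\Cov\Big(\sum_jy_j,\ \partial_\theta\ln K\,\Big|\,X=x\Big)\leq1 .
\end{equation}
So $x-\partial_\theta\ln p(\theta,x)$ is nondecreasing in $x$. Since $\omega=\Cov(X,\partial_\theta\ln p(\theta,X))$, we get $\Var X-\omega\geq0$.

For the second inequality, Eq.~\eqref{eq:K} shows that $\theta^\alpha K$ is nondecreasing in $\theta$. Hence so is $\theta^\alpha\ee^{-\theta x+\theta^2/2}p(\theta,x)$. Compare its values at $\theta$ and $\theta+s$, multiply by $\ee^{(\theta+s)x}$, and integrate over $x$:
\begin{equation}\label{eq:laplace}
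\E\,\ee^{sX}\leq\ee^{\theta s+s^2/2}\,(1+s/\theta)^{\alpha},\qquad s\geq0 .
\end{equation}
This change of parameter is in the spirit of the generating function identity for stationary last passage percolation~\cite{EJS}. Differentiating at $s=0$ gives $\E X\leq\theta+\alpha/\theta$.

Finally, use Lemma~\ref{lem:eta} with $i=1$, and then integrate Eq.~\eqref{eq:joint} by parts in $x_1$:
\begin{equation}
2\theta(1-\omega)=2\,\E\sum_{j\geq2}\eta_j\leq\E\sum_{j\geq2}\frac{2k}{x_1-x_j}=\E X-\theta\omega .
\end{equation}
Thus $\theta(1-\omega)\leq\E X-\theta\leq\alpha/\theta$, which completes the proof of Eq.~\eqref{eq:chain}. Together with Theorem~\ref{th:edge}, it gives the left half of Eq.~\eqref{eq:twosided}.

\subsection{A matching upper bound}

Here $C$ denotes constants depending only on $k$. Suppose first that $\theta\geq\sqrt\alpha$, and put
\[
x^*=\theta+\alpha/\theta,\qquad \kappa=1-\alpha/\theta^2,\qquad \eps=\max(\kappa,N^{-1/3})<1.
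\]
We show that $\E(X-x^*)^2\leq C\eps$.

From Eq.~\eqref{eq:laplace} and $\ln(1+u)\leq u-u^2/2+u^3/3$, we have $\ln\E\,\ee^{s(X-x^*)}\leq\kappa s^2/2+s^3/(3\sqrt\alpha)$. At $s=\eps^{-1/2}$ the right side is less than one, because $\alpha\geq N/2$. Hence $\E(X-x^*)_+^2\leq C\eps$.

For the other side we use a trial vector, as in Ref.~\cite{LR}. Let $\rho=\sqrt{1-\eps}$, and let $v_j=c\rho^{j-1}$ have unit norm. Then $c^2=\eps/(1-\rho^{2N})\in[\eps,2\eps]$ and $X\geq R:=v^TH_N(\theta)v$. If $b^2$ is a Gamma variable of shape $a$, then $\E(b-\sqrt a)^2\leq\E(b^2-a)^2/a=1$. It follows that $\Var b\leq1$ and $\E b\geq\sqrt a-1/(2\sqrt a)$. So $\Var R\leq5c^2\leq10\eps$.

Using $j(N-j)\geq N/2$, we also get $\E b_j\geq\sqrt\alpha-Cj/\sqrt N$ for $j<N$. We take $C\geq\sqrt k$, so that this lower bound is negative for $j\geq N$. Then
\begin{equation}
\E R\geq\theta\eps+2\rho\eps\sum_{j=1}^\infty\rho^{2j-2}\Big(\sqrt\alpha-\frac{Cj}{\sqrt N}\Big)\geq x^*-\theta\big(\rho-\sqrt{1-\kappa}\big)^2-\frac{2C}{\eps\sqrt N}.
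\end{equation}
The last term is $O(\sqrt\eps)$. The middle one vanishes if $\eps=\kappa$. Otherwise $\kappa<\eps=N^{-1/3}$ and $\theta\leq C\sqrt N$, so the middle term is at most $\theta\eps^2\leq C\sqrt\eps$. Therefore
\[
\E(x^*-X)_+^2\leq2\Var R+2(x^*-\E R)_+^2\leq C\eps.
\]

We have shown that $\Var X\leq C\eps\leq 3C\max(1-\tau,N^{-1/3})$ for $\theta\geq\sqrt\alpha$. For smaller $\theta$, Theorem~\ref{th:edge} bounds $\Var X$ by its value at $\theta=\sqrt\alpha$, which is at most $CN^{-1/3}$. With Eq.~\eqref{eq:edgeorder}, this proves the right half of Eq.~\eqref{eq:twosided}.

\subsection{The next order, and the failure for $\beta<2$}

Now let $k>0$ and $\tau\in(0,1)$ be fixed, and put $\theta_0=\sqrt{kN/\tau}$. We write $w=w_1$ and $\mu=\theta(1-w)$. A dot is a derivative in $\theta$ at fixed $g_j$ and $b_j$.

\begin{lemma}\label{lem:good}
For each $\delta>0$ there are $c>0$ and events $\Omega_N$ such that, for large $N$ and at $\theta=\theta_0$,
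\[
|w-(1-\tau)|+|\theta\dot w-2\tau|\leq\delta\ \text{ on }\Omega_N,\qquad \Prob(\Omega_N^c)+\E\big[|\dot w|\,\mathbf 1_{\Omega_N^c}\big]\leq\ee^{-cN}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_N$ be the event that all $|g_j|$ and all $|b_j-\sqrt{k(N-j)}|$ are at most $\eps\sqrt N$. For fixed $\eps>0$, its complement has exponentially small probability by Chernoff's bound. The top eigenvalue is convex in $\theta+g_1$, so $\dot w\geq0$ and $\int\dot w\,\dd g_1\leq1$. Integrating over $g_1$ first gives $\E[\dot w\mathbf 1_{\Omega_N^c}]\leq\Prob(\Omega_N^c)+\varphi(\eps\sqrt N)$.

It remains to show that $w\to1-\tau$ and $\theta\dot w\to2\tau$ along any sequence of matrices in $\Omega_N$ with $N\to\infty$ and $\eps\to0$. Let $\ell_N(\Theta)$ be the top eigenvalue of $H_N(\Theta\sqrt{kN})/\sqrt{kN}$. Up to $o(1)$ in norm, this matrix has diagonal $(\Theta,0,\ldots,0)$ and off-diagonal $\sqrt{1-j/N}$. For $\Theta>1$, the vector $(\Theta^{-j})_j$ shows that $\ell_N(\Theta)\to\Theta+1/\Theta$: its Rayleigh quotient gives the lower bound, and the Perron-Frobenius bound gives the upper one.

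By interlacing, all other eigenvalues are at most $\ell_N(0)\leq2+o(1)$. The top eigenvalue is thus uniformly isolated near $\Theta=\tau^{-1/2}$, and the $\ell_N$ extend to uniformly bounded analytic functions on a fixed disc around that point. By Vitali's theorem their derivatives converge. So $w=\ell_N'\to1-\tau$ and $\theta\dot w=\Theta\ell_N''\to2\tau$.
\end{proof}

By Eqs.~\eqref{eq:p} and~\eqref{eq:K}, the joint density of $(X,\mu)$ on $\mu<\theta$ is $\ee^{\theta x-\theta^2/2}\theta^{-\alpha}(1-\mu/\theta)^{k-1}$ times a function that does not depend on $\theta$. Its logarithmic derivative in $\theta$ is
\begin{equation}
S=X-\theta-\frac\alpha\theta+(k-1)\Big(\frac1{\theta-\mu}-\frac1\theta\Big),\qquad
\partial_\theta S\big|_{X,\mu}=-1+\frac{\alpha}{\theta^2}-\frac{k-1}{\theta^2}\Big(\frac1{w^2}-1\Big).
\end{equation}
To stay away from $\mu=\theta$, take a cutoff $\chi(\mu)\in[0,1]$ that is a fixed smooth function of $\mu/\theta_0$. We let it equal $1$ for $\mu/\theta_0\leq(1+2\tau)/3$ and $0$ for $\mu/\theta_0\geq(2+\tau)/3$. From now on all derivatives are evaluated at $\theta=\theta_0$.

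The first two derivatives of $\E\chi(\mu)$ are $\E[\chi S]$ and $\E[\chi(S^2+\partial_\theta S)]$. Both are exponentially small. To see this, differentiate $\E[1-\chi(\theta(1-w))]$ using Eq.~\eqref{eq:joint} instead. This produces expectations of polynomials in $g_1$ times bounded functions that vanish on $\Omega_N$ when $\delta$ is small. Lemma~\ref{lem:good} then gives
\begin{equation}\label{eq:S2}
\E[\chi S]=O(\ee^{-cN}),\qquad \E[\chi S^2]=1-\frac\alpha{\theta^2}+\frac{k-1}{\theta^2}\,\frac{\tau(2-\tau)}{(1-\tau)^2}+o(1/N).
\end{equation}

Next let $h(\mu)=1/(\theta_0-\mu)-1/\theta_0$. We differentiate $\E[(\chi h)(\mu)]$ once through the density and once at fixed matrix entries. The function $(\chi h)'$ is $O(\theta^{-2})$ everywhere and equals $(\theta w)^{-2}$ on $\Omega_N$. Since $\dot\mu=1-w-\theta\dot w$, Lemma~\ref{lem:good} yields
\begin{equation}\label{eq:hS}
\E[\chi hS]=\E[(\chi h)'\dot\mu]=-\frac{\tau}{\theta^2(1-\tau)^2}+o(1/N).
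\end{equation}

Put $\bar h=\tau/[\theta(1-\tau)]$ and $\bar x=\theta+\alpha/\theta-(k-1)\bar h$. Then $X-\bar x=S-(k-1)(h-\bar h)$, and $\E[\chi(h-\bar h)^2]=o(1/N)$ by the same lemma. Inserting $\chi$ in the first two moments of $X-\bar x$ costs an exponentially small error, since the moments of $X$ grow polynomially in $N$. Hence $\E X-\bar x=o(N^{-1/2})$, and Eqs.~\eqref{eq:S2} and~\eqref{eq:hS} give
\begin{equation}
\Var X=\E[\chi S^2]-2(k-1)\E[\chi hS]+o(1/N)=1-\frac{\alpha}{\theta^2}+\frac{k-1}{\theta^2}\,\frac{\tau(4-\tau)}{(1-\tau)^2}+o(1/N).
\end{equation}
Substituting $\theta^2=kN/\tau$ gives Eq.~\eqref{eq:expansion}, and Theorem~\ref{th:bridge} is proved.

\section{Arbitrary initial conditions for $\beta=2$}\label{sec:gue}

The authors of Ref.~\cite{MTW} suggest exploring other initial conditions. At $\beta=2$ we show that none of them focuses an eigenvalue better than the lumped one. Let $G$ belong to the Gaussian Unitary Ensemble (GUE), with density proportional to $\ee^{-\tr G^2/2}$. The matrix process started from $M(0)$ has the law of $M(0)+\sqrt{t/N}\,G$ at time $t$. We write $x_m(\cdot)$ for the $m$-th largest eigenvalue.

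\begin{theorem}\label{th:gue}
For every $N\times N$ Hermitian matrix $A$ and every $1\leq m\leq N$, the law of $x_m(\theta A+G)$ is nondecreasing in $\theta\geq0$ for the order $\preceq$. In particular, for every interval $I$,
\begin{equation}\label{eq:gue}
\min_A\Var x_m(A+G)=\Var x_m(G),\qquad \sup_A\Prob\big(x_m(A+G)\in I\big)=\sup_{a\in\mathbb R}\Prob\big(x_m(G)\in a+I\big).
\end{equation}
\end{theorem}

Fix $\theta>0$, and write $\theta A+G=U\,\mathrm{diag}(x)\,U^*$ and $d_j=(U^*AU)_{jj}$. With respect to Lebesgue and Haar measure, $(x,U)$ has density proportional to $\Delta(x)^2\ee^{-|x|^2/2+\theta x\cdot d}$. Let $\Phi(x)=\ln\int\ee^{\theta x\cdot d}\,\dd U$, and denote its partial derivatives by subscripts. The two bounds in the next lemma are forms of known correlation inequalities for totally positive minors and Schur functions; see Refs.~\cite{KT,LPP}. We include proofs.

\begin{lemma}\label{lem:hciz}
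If the $x_l$ are distinct and $i\neq j$, then $-(x_i-x_j)^{-2}\leq\Phi_{ij}(x)\leq0$.
\end{lemma}

\begin{proof}
By continuity we may assume that $A$ has distinct eigenvalues $a_l$. For Haar distributed $U$, the spectra of the upper left corners of $U^*AU$ are uniformly distributed on the polytope of interlacing arrays with top row $a$~\cite{Bar}. The interior of this polytope is closed under coordinatewise maxima and minima. Each $d_j$ is a difference of two row sums, so the tilt $\ee^{\theta x\cdot d}$ is log-linear and the FKG inequality applies to the tilted law. Both $d_1$ and $\tr A-d_N$ are row sums. Hence $\Phi_{1N}=\theta^2\Cov(d_1,d_N)\leq0$ for all $x\in\mathbb R^N$. The upper bound for the other pairs follows because $\Phi$ is symmetric.

By the Harish-Chandra-Itzykson-Zuber formula~\cite{HCIZ}, $\ee^{\Phi}$ is a constant times $D(x)/\Delta(x)$, where $D(x)=\det(\ee^{\theta a_lx_j})$. So the lower bound says that $\partial_i\partial_j\ln|D|\geq0$. Let $L_j(s)$ be the linear combination of the $\ee^{\theta a_ls}$ with $L_j(x_l)=\delta_{jl}$. Replacing $(x_i,x_j)$ by $(s,s')$ multiplies $D$ by $L_i(s)L_j(s')-L_j(s)L_i(s')$. Therefore
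\[
\partial_i\partial_j\ln|D|=-L_j'(x_i)L_i'(x_j).
\]
A nonzero combination of $N$ real exponentials has at most $N-1$ real zeros, counted with multiplicity. So $L_j$ has the same simple zeros and the same signs as the corresponding Lagrange polynomial. For Lagrange polynomials the product $L_j'(x_i)L_i'(x_j)$ equals $-(x_i-x_j)^{-2}$, so it is negative here too.
\end{proof}

We now prove Theorem~\ref{th:gue}. Let $F(\theta,\xi)$ be the distribution function of $x_m$. First-order perturbation theory gives $\partial_\theta x_m=d_m$, and $\E[d_m|x]=\Phi_m(x)/\theta$. Testing against smooth functions of $x_m$, we obtain
\begin{equation}\label{eq:vel}
-\frac{\partial_\theta F}{\partial_\xi F}=\frac1\theta\,\E\big[\Phi_m(x)\,\big|\,x_m=\xi\big].
\end{equation}
Put $y_j=\xi-x_j$, with $y_m=0$. A common shift of all the $x_j$ by $\xi$ adds $\theta\xi\tr A$ to $\Phi$. Hence $\Phi_m(x)=\Phi_m(-y)$, and the conditional density of $(y_j)_{j\neq m}$ is proportional to
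\[
\Delta(y)^2\exp\Big(\Phi(-y)+\xi\sum_jy_j-|y|^2/2\Big),\qquad y_1<\cdots<y_N .
\]
The lower bound of Lemma~\ref{lem:hciz} shows that this density satisfies the FKG condition. The upper bound shows that $\Phi_m(-y)$ is nondecreasing in each $y_j$, $j\neq m$. The derivative of Eq.~\eqref{eq:vel} in $\xi$ is $\theta^{-1}$ times the conditional covariance of $\sum_jy_j$ and $\Phi_m(-y)$, so it is nonnegative. This is the criterion~\eqref{eq:crit}. Equation~\eqref{eq:gue} follows from Eq.~\eqref{eq:conseq}, with multiples of the identity giving equality. \qed

To read off orders of magnitude, note that $x_m(G)$ is a marginal of a log-concave law. Its density is therefore log-concave, and bounded by the inverse of its standard deviation~\cite{SW}. By Eqs.~\eqref{eq:edgeorder} and~\eqref{eq:gue}, the density of $\lambda_1(t)$ is at most $CN^{2/3}/\sqrt t$, whatever $M(0)$ is. If $m/N$ tends to a point of $(0,1)$, then $x_m(G)$ has Gaussian fluctuations of order $\sqrt{\ln N/N}$~\cite{Gus}. The density of $\lambda_m(t)$ is then $O(N/\sqrt{t\ln N})$, again uniformly in $M(0)$.

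\section{Conclusion}

For a lumped bulk with one outlier ahead of it, the refocusing found in Ref.~\cite{MTW} can never bring the width of the outlier below that of the unperturbed edge, at any size and any $\beta$. The bridge formula is a second exact lower bound when $\beta\geq2$, and there is then no further obstruction beyond a constant factor. The threshold has a simple origin: the weight $w_1^{\beta/2-1}$ of the overlap is increasing for $\beta>2$ and decreasing for $\beta<2$.

For arbitrary initial conditions our proof covers only $\beta=2$, because Lemma~\ref{lem:hciz} relies on the unitary group. We do not know whether Theorem~\ref{th:gue} holds for real symmetric matrices. Theorem~\ref{th:edge} settles that question for the top eigenvalue under a positive rank-one perturbation.

\appendix
\section{Lemma}\label{app}

We check that for every $k>0$ the vector $\sqrt{kN/t}\,\lambda(t)$ has the law of the spectrum of $H_N(\theta)$. The process $x(s)=\sqrt{kN/t}\,\lambda(st)$ starts from $(\theta,0,\ldots,0)$ and has generator
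\begin{equation}
\mathcal L=\frac12\sum_j\partial_j^2+k\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}=\frac12|\Delta|^{-2k}\,\nabla\cdot|\Delta|^{2k}\nabla .
\end{equation}
All its moments are finite, since $|x(s)|^2$ is a squared Bessel process. If $P$ is a symmetric polynomial, then $\mathcal LP$ is a symmetric polynomial of lower degree, and Itô's formula gives $\partial_s\E P=\E\mathcal LP$. These equations and the initial condition determine all symmetric moments.

Let $J(x)=\E\,\ee^{\theta w\cdot x}$, where $w$ has the Dirichlet law with all parameters equal to $k$. Integrating by parts on the simplex along the vector field $w_iw_j(\partial_{w_i}-\partial_{w_j})$ gives $(x_i-x_j)J_{ij}=k(J_i-J_j)$. Hence $\mathcal LJ=\frac12\sum_{i,j}J_{ij}=\theta^2J/2$. By Eq.~\eqref{eq:joint}, the spectrum of $\sqrt s\,H_N(\theta/\sqrt s)$ has density $C|\Delta|^{2k}\Psi_s$, where
\begin{equation}
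\Psi_s(x)=s^{-N/2-kN(N-1)/2}\,\ee^{-(|x|^2+\theta^2)/(2s)}\,J(x/s).
\end{equation}
Direct differentiation, using $\mathcal LJ=\theta^2J/2$, gives $\partial_s\Psi_s=\mathcal L\Psi_s$. Since $|\Delta|^{2k}$ vanishes on the boundary of the ordered region, integration by parts shows that the symmetric moments of this density obey the same equations $\partial_s\E P=\E\mathcal LP$.

They also have the same initial values, because $\sqrt s\,H_N(\theta/\sqrt s)$ tends to $\mathrm{diag}(\theta,0,\ldots,0)$ with all moments as $s\to0$. The two laws thus have the same symmetric moments at $s=1$. The spectrum of $H_N(\theta)$ has Gaussian tails, so its symmetrized law is determined by its moments, and the two laws coincide.

\end{document}
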